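\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inp}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\BPM}{{\small\sf BPM}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
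\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Uniformly Convex Norm for Every Convex Body:\\
Near-Optimal Geometric Preconditioning of Broximal Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Broximal Point Method (\BPM) minimizes a function over a sequence of norm balls. Gruntkowska and Richt\'arik proposed treating the shape of the ball, at fixed volume, as a preconditioner. We study what a single norm, chosen in advance, can achieve when all that is known is a convex body $K\subset\R^d$ containing a minimizer. Our main theorem is geometric: every symmetric convex body lies in the unit ball of a norm that is $2$-uniformly convex with constant $\cO(\log d)$, and this ball has at most five times the Gaussian width of the body. The logarithm is optimal. Consequently, every convex body $K$ admits one norm for which a recentered \BPM, using balls of volume $\rho^{-d}\vol(K)$ with $\rho\ge1$, exactly minimizes any real-valued convex function with a minimizer in $K$ within $\cO(\rho^2\log^3d)$ calls. For $\rho\le\sqrt d$, deterministic methods need $\Omega(\rho^2)$ calls for every $K$ and every norm, and they need $\Omega(\rho\sqrt d)$ calls with any fixed ellipsoid when $K$ is the $\ell_1$ ball. These bounds count oracle calls, not arithmetic operations.
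\end{abstract}

\section{Introduction}

Choosing a norm has become part of designing an optimizer. {\small\sf Muon} \citep{muon} and {\small\sf Scion} \citep{scion} take steps in non-Euclidean balls selected to suit the parameters of a neural network, and this selection is made once, before training starts. For a few classical parameter sets, theory supplies a good norm. For a general set, it has not been clear that a good norm exists.

The Broximal Point Method (\BPM) \citep{bpm} offers a clean setting for this question. It minimizes the objective itself over each ball, so no smoothness constant enters and only the geometry remains. With Euclidean balls of radius $t$, it reaches an exact minimizer at distance $R$ in $\lceil R^2/t^2\rceil$ steps. Gruntkowska and Richt\'arik \citep{source} extended the method to arbitrary norms and showed that the distance decrease behind this bound can fail. They also proposed comparing norms through balls of equal volume, an idea they call \emph{geometric preconditioning}. If the minimizer is known, an ellipsoid of any prescribed volume can be stretched to reach it. They suggest that partial knowledge should help as well, and they note that the ball need not be an ellipsoid. This leads to the question:
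\begin{center}
\emph{Given any convex set known to contain a minimizer, is there a single norm\\ that makes the problem as easy as if the set were a Euclidean ball?}
\end{center}
Both obvious candidates fail. A ball shaped like the set itself can need more than $d$ steps, and the best ellipsoid can need $\Omega(\sqrt d)$ steps, in situations where the Euclidean bound is a constant.

We show that the answer is nevertheless yes, up to a factor $\cO(\log^3d)$, for real-valued convex objectives and for a method that may choose where to center its balls. The reason is a theorem in convex geometry which, to our knowledge, is new. A familiar device replaces the $\ell_1$ norm by the $\ell_p$ norm with $p=1+1/\log d$. This gains strong convexity while hardly enlarging the unit ball. We prove that \emph{every} symmetric convex body admits such a replacement, with the same logarithm, when enlargement is measured by Gaussian width.

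\subsection{Outline}

Section~\ref{sec:foundations} formulates the norm design problem. Section~\ref{sec:main} presents the geometric theorem (Theorem~\ref{thm:norm}), the resulting method (Theorem~\ref{thm:method}), lower bounds (Theorem~\ref{thm:lower}) and a consequence for linearized updates. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Conceptual Foundations}\label{sec:foundations}

We consider the problem
\[
\min_{x\in\R^d}f(x),
\]
where $d\ge2$ and $f:\R^d\to\R$ is convex. We know a \emph{prior} $K$ that contains a global minimizer $x_\star$. The prior is a \emph{body}, meaning a compact convex set with nonempty interior. It describes where the solution lies and does not constrain the iterates.

For a body $A$, let $h_A(g):=\max_{x\in A}\inp gx$. Its \emph{Gaussian width} is $w(A):=\E h_A(G)$. Throughout, $G$ and $Z$ are standard Gaussian vectors in $\R^d$. If $A$ is \emph{symmetric}, that is $A=-A$, it is the unit ball of a norm $\norm\cdot_A$ with dual norm $h_A$. For a generic norm $\norm\cdot$, we write $\norm\cdot_\star$ for its dual and $\cB(x,t)$ for its closed balls. Matrices are bold, and $c,C$ denote positive absolute constants that may change between occurrences.

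\subsection{From Broximal Steps to Norm Design}

Non-Euclidean \BPM\ iterates
\[
x_{k+1}\in\argmin_{z\in\cB(x_k,t)}f(z).
\]
In the Euclidean case, every step that does not end at a minimizer satisfies \citep[Theorem~8.1]{bpm}
\begin{equation}\label{eq:fejer}
\norm{x_{k+1}-x_\star}_2^2\le\norm{x_k-x_\star}_2^2-t^2.
\end{equation}
To measure the quality of a ball separately from the rule that moves it, we allow arbitrary centers.

\begin{definition}[Broximal complexity]
Let $B$ be a symmetric body. A \emph{call} at $x$ returns an arbitrary minimizer of $f$ over $x+B$. We denote by $\cN(K,B)$ the least $N$ for which some deterministic method receives a global minimizer within $N$ calls, for every convex $f:\R^d\to\R$ that has a minimizer in $K$.
\end{definition}

As in \citep[Section~3.2.2]{source}, we compare balls of equal volume, and we write the budget as
\begin{equation}\label{eq:budget}
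\vol(B)=\rho^{-d}\vol(K),\qquad\rho\ge1.
\end{equation}
The design problem is to choose $B$ from $K$ alone so that $\cN(K,B)$ is small. If $K$ and $B$ are Euclidean balls, then $\rho$ is the ratio of their radii and \BPM\ needs at most $\lceil\rho^2\rceil$ calls. This is our benchmark.

\section{Beyond Ellipsoids}\label{sec:main}

We first construct the norm, then show how to use it, and finally show that no other norm does much better.

\subsection{A Norm for Every Body}

The property we need is a relaxed parallelogram law.

\begin{definition}[Uniform convexity]
A norm is \emph{$2$-uniformly convex with constant $S$} if its dual satisfies
\begin{equation}\label{eq:S}
\norm{\xi+g}_\star^2+\norm{\xi-g}_\star^2\le2\norm\xi_\star^2+2S\norm g_\star^2
\qquad\text{for all }\xi,g\in\R^d.
\end{equation}
\end{definition}

Equivalently, $\frac12\norm\cdot^2$ is $\frac1S$-strongly convex with respect to $\norm\cdot$. Ellipsoids have $S=1$, and $\ell_p$ norms with $1<p\le2$ have $S=1/(p-1)$ \citep{bcl}. The following is our main result.

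\begin{theorem}\label{thm:norm}
For every symmetric body $K\subset\R^d$ there is a norm, differentiable away from the origin, whose unit ball $\cB$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Containment.} $K\subseteq\cB$.
\item \textbf{Comparable Width.} $w(\cB)\le5w(K)$.
\item \textbf{Uniform Convexity.} Inequality \eqref{eq:S} holds with $S\le C\log d$.
\end{enumerate}
If $K$ is the $\ell_1$ ball, then every norm satisfying (i), (ii) and \eqref{eq:S} has $S\ge c\log d$.
\end{theorem}

The new norm need not be close to $\norm\cdot_K$. For example, the circumscribed Euclidean ball works for the cube. What is preserved is the size of the dual norm on typical vectors.

To describe the construction, normalize $w(K)=1$, and put $\sigma_j:=2^{-j/2}$ and $m:=\lceil2\log_2d\rceil$. With $\dist$ denoting Euclidean distance, define
\begin{equation}\label{eq:psi}
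\psi_\sigma(x):=\tfrac12\E\dist^2(x+\sigma Z,K),\qquad
\psi(x):=\tfrac12\norm x_2^2+\sum_{j=1}^m\frac{\psi_{\sigma_{j-1}}(x)-\psi_{\sigma_{j-1}}(0)}{\sigma_j}.
\end{equation}
Each summand is convex and bounded by a constant on $K$, so $\psi$ has range $\cO(\log d)$ there. Its Hessian defines an ellipsoid at every point of $K$. To obtain one norm, we must fit all of these ellipsoids inside one body of small width. This amounts to the estimate
\begin{equation}\label{eq:key}
\E\max_{x\in K}\ G^\top\big(\nabla^2\psi(x)\big)^{-1}G\le C.
\end{equation}
The difficulty is that $x$ is chosen after seeing $G$. We resolve it by looking at the noisy copy $x+\sigma Z$. Because $x\in K$, this copy carries little information about $G$. It nevertheless determines a low-dimensional subspace that accounts for the directions of small curvature at scale $\sigma$. A Gaussian vector cannot have a large projection onto a low-dimensional subspace that carries little information about it. Summing over scales gives \eqref{eq:key}. We then make $\psi$ homogeneous and repeat the construction on the enlarged body to obtain the norm.

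\subsection{Recentered BPM}

Let $\omega:=\frac12\norm\cdot^2$ and $\omega_\star:=\frac12\norm\cdot_\star^2$. Starting from $x_0\in K$ and $\xi_0=0$, we iterate
\begin{equation}\label{eq:method}
y_k\in\argmin_{z\in\cB(x_k,t)}f(z),\qquad
\xi_{k+1}=\xi_k+\tfrac1S\nabla\omega(y_k-x_k),\qquad
x_{k+1}=x_0+\nabla\omega_\star(\xi_{k+1}).
\end{equation}
The method accumulates the broximal displacements in the dual space, in the manner of the $p$-norm perceptron \citep{gls}. It uses neither values nor gradients of $f$. For the Euclidean norm and $S=1$ we have $x_{k+1}=y_k$, which is \BPM.

\subsubsection{Theoretical Guarantees}

\begin{theorem}\label{thm:method}
For every body $K\subset\R^d$ there is a norm, depending only on $K$, differentiable away from the origin and satisfying \eqref{eq:S} with $S\le C\log d$, for which the following holds. Let $\rho\ge1$, and choose $t$ so that $B=\cB(0,t)$ satisfies \eqref{eq:budget}. Let $f:\R^d\to\R$ be convex with a minimizer $x_\star\in K$, and run \eqref{eq:method} from any $x_0\in K$.
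\begin{enumerate}[label=(\roman*)]
\item \textbf{Large Radius.} $\norm{x_\star-x_0}\le1$ and $t\ge c/(\rho\log d)$.
\item \textbf{Distance Decrease.} The quantity
\[
D_k:=\norm{\xi_k}_\star^2-2\inp{\xi_k}{x_\star-x_0}+\norm{x_\star-x_0}^2
\]
is nonnegative. If $y_k$ is not a global minimizer, then $D_{k+1}<D_k-t^2/S$.
\item \textbf{Finite Convergence.} One of the first $\lceil S/t^2\rceil$ points $y_k$ is a global minimizer. In particular,
\[
\cN(K,B)\le C\rho^2\log^3d.
\]
\end{enumerate}
\end{theorem}

In Euclidean geometry $D_k=\norm{x_k-x_\star}_2^2$, so (ii) takes the place of \eqref{eq:fejer}. The prior needs no symmetry or other structure, and the same norm serves every objective and every budget. One logarithm in (iii) comes from Theorem~\ref{thm:norm}. The other two come from comparing width with volume.

\subsubsection{Why the Norm Matters: Lower Bounds}

\begin{theorem}\label{thm:lower}
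Let $K$ be a body and $B$ a symmetric body satisfying \eqref{eq:budget}. The following bounds for deterministic methods hold even if each call reveals $f$ on the whole queried ball.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Every Prior, Every Norm.} If $\rho\le\sqrt d$, then $\cN(K,B)\ge c\rho^2$.
\item \textbf{Ellipsoids.} If $K$ is the $\ell_1$ ball, $B$ is an ellipsoid and $\rho\le\sqrt d$, then $\cN(K,B)\ge\rho\sqrt d/22$.
\item \textbf{The Shape of the Prior.} If $K=[-1,1]^d$ and $B=K/\rho$ with $\rho>1$, then $\cN(K,B)>d$.
\item \textbf{An Unavoidable Logarithm.} There is an absolute constant $\rho_0$ such that, if $K$ is the $\ell_1$ ball and $\rho\ge\rho_0$, then $\cN(K,B)\ge c\log d$.
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:method} and~\ref{thm:lower} show that for every body $K$ and every $1\le\rho\le\sqrt d$,
\[
c\rho^2\ \le\ \min_{B:\ \vol(B)=\rho^{-d}\vol(K)}\cN(K,B)\ \le\ C\rho^2\log^3d.
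\]
Thus our norm is nearly optimal for each individual prior. After preconditioning, the shape of the prior affects the complexity only through logarithmic factors. By (ii), this conclusion is false for ellipsoidal preconditioners. By (iv), it cannot be made independent of the dimension.

\subsection{The Linearized Method}

Theorem~\ref{thm:norm} also applies when the displacements in \eqref{eq:method} are replaced by negative gradients, which gives dual averaging.

\begin{corollary}\label{cor:linear}
Let $K$ be a symmetric body, and use the norm of Theorem~\ref{thm:norm}. Let $g_0,\dots,g_{N-1}$ each be standard Gaussian, with an arbitrary joint law. Put $x_k=\nabla\omega_\star(-\gamma\sum_{i<k}g_i)$, where $\gamma^{-1}=w(\cB)\sqrt{3SN}$. Then
\[
\E\max_{x\in K}\sum_{k<N}\inp{g_k}{x_k-x}\le Cw(K)\sqrt{N\log d}.
\]
If the $g_k$ are also martingale differences, then $\E h_K\big(\sum_{k<N}g_k\big)\le Cw(K)\sqrt{N\log d}$.
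\end{corollary}

For independent vectors, the last expectation equals $w(K)\sqrt N$. Hence, in every norm on $\R^d$, dependence among martingale increments with standard Gaussian marginals costs at most a factor $\cO(\sqrt{\log d})$.

\section{Related Work}\label{sec:related}

\paragraph{Ball Oracles.}
Carmon et al.\ \citep{carmon} developed acceleration with Euclidean ball oracles, and Adil et al.\ \citep{adil} treated $\ell_p$ balls. The finite convergence theory of \citep{bpm} was sharpened by Richt\'arik and Li \citep{rl}. Richt\'arik and Qian \citep{rq} study a linearized method in general norms, where distances again need not decrease. In these works the norm is given. The closest predecessor of our design problem is the one-step ellipsoid construction of \citep{source}, which uses the location of the minimizer.

\paragraph{Norms and Mirror Maps.}
Inequality \eqref{eq:S} underlies the regular norms of Juditsky and Nemirovski \citep{jn}. The conclusion of Theorem~\ref{thm:norm} is classical for the $\ell_1$ and nuclear norm balls \citep{ny,bcl}. For a polytope with $n$ vertices, the same $\ell_p$ device gives $S=\cO(\log n)$, but approximating a general body takes exponentially many vertices. The affine-invariant methods of \citep{dgj} use the norm $\norm\cdot_K$ and depend on its regularity. Pisier \citep{pisier75} and Srebro, Sridharan and Tewari \citep{sst} construct uniformly convex norms and mirror maps from an assumed martingale inequality. Theorem~\ref{thm:norm} shows that such an inequality always holds after an enlargement of comparable width. The entropic barrier \citep{be} exists for every body, but its local norms vary from point to point. Gaussian smoothing of the support function is used as a regularizer in \citep{alst}.

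\paragraph{Mismatched Geometry.}
Recent work determines first-order complexity when the feasible set and the norm differ, notably for $\ell_p$ balls with $\ell_q$ regularity \citep{bgmm,loginov}. Loginov et al.\ \citep{loginov} use Gaussian width to control the Euclidean movement of Steiner points. There both geometries are prescribed, whereas we choose the second one for an arbitrary first one.

\paragraph{Information and Gaussian Width.}
Our proof borrows several ideas. Controlling an adaptive choice through mutual information is due to Russo and Zou \citep{rz}, and \citep{aav} combines this with chaining. The Jacobian of a convex projection measures effective dimension in shape-restricted regression \citep{mw}. The variational description of the projection error follows Chatterjee \citep{chatterjee}. Integrating that error over noise levels and comparing it with the Bayes error appears in Zadik's proof of the majorizing measure theorem \citep{zadik}. The new ingredients are the potential \eqref{eq:psi} and the uniform Hessian estimate \eqref{eq:key}. The lower bounds use the resisting oracle technique of \citep{ny}.

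\section{Conclusion}\label{sec:conclusion}

Every convex prior admits a fixed norm that recovers the finite convergence bound of Euclidean \BPM\ up to a factor $\cO(\log^3d)$, provided the balls are recentered. In general, no ellipsoid does so. This gives a precise sense in which non-Euclidean geometry is a stronger preconditioner than a change of coordinates.

Three limitations remain. We do not give an efficient algorithm for evaluating the norm. We prove termination for the recentered method, not for plain Non-Euclidean \BPM. Finally, while the logarithm in Theorem~\ref{thm:norm} is sharp, the worst-case complexity of the design problem at a large constant $\rho$ is determined only to lie between orders $\log d$ and $\log^3d$.

\appendix
\section*{APPENDIX}

\section{Useful Facts and Lemmas}

We collect the standard results used in the proofs.

\begin{fact}[Gaussian width]\label{fact:width}
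For a symmetric body $A$, every $x\in A$ satisfies $\norm x_2\le\sqrt{\pi/2}\,w(A)$. Moreover, $\E h_A(G)^2\le3w(A)^2$.
\end{fact}
\begin{proof}
The first claim follows from $\E|\inp Gx|\le w(A)$. It bounds the Lipschitz constant of $h_A$, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}h_A(G)\le\frac\pi2w(A)^2$.
\end{proof}

\begin{fact}[Smoothness]\label{fact:smooth}
If \eqref{eq:S} holds, then $\omega_\star$ is differentiable and
\[
\norm{\xi+g}_\star^2\le\norm\xi_\star^2+2\inp{\nabla\omega_\star(\xi)}g+S\norm g_\star^2.
\]
\end{fact}
\begin{proof}
The function $s\mapsto\norm{\xi+sg}_\star^2$ is convex. By \eqref{eq:S}, it becomes concave after subtracting $Ss^2\norm g_\star^2$. It is therefore differentiable, and a convex function that is differentiable along all lines is differentiable. The claim is the tangent inequality for the concave function.
\end{proof}

\begin{fact}[Width and volume; see \citep{agm}]\label{fact:volume}
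For a body $A$, let $v(A)$ be the Gaussian width of the Euclidean ball of volume $\vol(A)$.
\begin{enumerate}[label=(\roman*)]
\item $v(A)\le w(A)$ (Urysohn), and $v(A-A)\le4v(A)$ (Rogers--Shephard).
\item If $A$ is symmetric, some $\mT$ with $\det\mT=1$ satisfies $w(\mT A)\le Cv(A)\log d$ \citep{ft,pisier82}.
\item If $A$ is symmetric and $A^\circ:=\{h_A\le1\}$, then $\vol(A)\vol(A^\circ)\ge c^d/d!$ \citep{bm}.
\end{enumerate}
\end{fact}

\begin{fact}[Centroid bodies; \citep{lyz} and {\citep[Chapters~2 and~5]{bgvv}}]\label{fact:centroid}
There are absolute constants $0<c_1\le1\le C_1$ with the following property. Let $U$ be uniform on a body $A$, and let $1\le p\le d$. The symmetric body $Z_p(A)$ with support function $u\mapsto\norm{\inp u{U-\E U}}_{L_p}$ satisfies
\[
\vol(Z_p(A))^{1/d}\ge c_1\sqrt{p/d}\,\vol(A)^{1/d}.
\]
Also, $\norm{\ell(U)}_{L_{2p}}\le C_1\norm{\ell(U)}_{L_p}$ for every affine function $\ell$.
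\end{fact}

We write $\cI(\cdot\,;\cdot)$ for mutual information, measured in nats.

\begin{fact}[I--MMSE formula \citep{gsv}]\label{fact:mmse}
If $X$ takes finitely many values in $\R^d$ and is independent of $Z$, then
\[
\cI(X;X+\sigma Z)=\int_\sigma^\infty\E\norm{X-\E[X\mid X+sZ]}_2^2\,\frac{ds}{s^3}.
\]
\end{fact}

\begin{lemma}\label{lem:decouple}
Let $\mF$ be a random orthogonal projector, possibly dependent on $G$. Then
\[
\E\norm{\mF G}_2^2\le4\,\cI(G;\mF)+2\,\E\rank\mF.
\]
\end{lemma}
\begin{proof}
Put $\theta(g,\mF)=\frac14\norm{\mF g}_2^2-\frac{\log2}2\rank\mF$. For every fixed projector, $e^{\theta(G,\mF)}$ has mean $1$. Thus $e^\theta$ has mean $1$ under the product of the marginal laws. The Donsker--Varadhan inequality gives $\E\theta(G,\mF)\le\cI(G;\mF)$ under the joint law.
\end{proof}

\section{Proof of the Main Theorem}

\subsection{A Potential with Small Hessian Ellipsoids}

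In this subsection, $K$ is a symmetric body with $w(K)=1$, and $P$ is the Euclidean projection onto $K$. We use $\sigma_j$, $m$, $\psi_\sigma$ and $\psi$ from \eqref{eq:psi}. Note that $\sigma_0=1$ and $\sigma_m\le1/d$. Put $H:=1+2m$.

The function $\frac12\dist^2(\cdot,K)$ is even and convex, and its gradient $y\mapsto y-P(y)$ is $1$-Lipschitz. Its Gaussian convolution $\psi_\sigma$ has the same properties and is smooth. Hence the symmetric matrix
\[
\mJ_\sigma(y):=\mI-\nabla^2\psi_\sigma(y)=\nabla_y\,\E P(y+\sigma Z)
\]
satisfies $0\preceq\mJ_\sigma(y)\preceq\mI$. Adding independent Gaussian vectors gives
\begin{equation}\label{eq:semigroup}
\E\,\mJ_\sigma(x+\sigma Z)=\mJ_{\sqrt2\sigma}(x).
\end{equation}
For any fixed $a\in\R^d$, Gaussian integration by parts gives $\mJ_\sigma(y)=\sigma^{-1}\E[(P(y+\sigma Z)-a)Z^\top]$. The coordinates of $Z$ are orthonormal in $L_2$. Applying Bessel's inequality to each row, we bound the Frobenius norm:
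\begin{equation}\label{eq:bessel}
\norm{\mJ_\sigma(y)}_F^2\le\sigma^{-2}\,\E\norm{P(y+\sigma Z)-a}_2^2.
\end{equation}

\begin{lemma}\label{lem:area}
\begin{enumerate}[label=(\roman*)]
\item $0\le\psi\le H$ on $K$.
\item Let $X\in K$ take finitely many values and be independent of $Z$. Put $e(\sigma):=\E\norm{P(X+\sigma Z)-X}_2^2$. Then
\[
\sum_{j\ge0}\frac{e(\sigma_j)}{\sigma_j}\le7
\qquad\text{and}\qquad
\sum_{j\ge0}\sigma_j\,\cI(X;X+\sigma_jZ)\le7.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $x\in K$ and $z\in\R^d$, let
\[
\phi_{x,z}(\sigma):=\max_{a\in K}\Big\{\inp z{a-x}-\frac{\norm{a-x}_2^2}{2\sigma}\Big\}
=\frac\sigma2\norm z_2^2-\frac{\dist^2(x+\sigma z,K)}{2\sigma}.
\]
We have $0\le\phi_{x,z}(\sigma)\le h_K(z)-\inp zx$, so $\E\phi_{x,Z}(\sigma)\in[0,1]$.

(i) It follows that $\psi_\sigma$ varies by at most $\sigma$ on $K$. Being even and convex, it is minimized at $0$. Each term of the sum in \eqref{eq:psi} therefore lies in $[0,\sqrt2]$. By Fact~\ref{fact:width}, $\frac12\norm x_2^2\le1$ on $K$.

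(ii) The unique maximizer above is $P(x+\sigma z)$. Danskin's theorem gives
\[
\phi_{x,z}'(\sigma)=\frac{\norm{P(x+\sigma z)-x}_2^2}{2\sigma^2}.
\]
Integrating and taking expectations, we obtain $\int_0^\infty e(s)s^{-2}ds\le2$. As a function of $1/\sigma$, the maximum $\phi_{x,z}$ is convex with derivative $-\frac12\norm{P(x+\sigma z)-x}_2^2$. Hence $e$ is nondecreasing. With $\beta:=1-2^{-1/2}>2/7$,
\[
\beta\,\frac{e(\sigma_j)}{\sigma_j}\le\int_{\sigma_j}^{\sqrt2\sigma_j}\frac{e(s)}{s^2}\,ds,
\]
and summing gives the first bound.

The conditional mean minimizes squared error, so the expectation in Fact~\ref{fact:mmse} is at most $e(s)$. Therefore
\[
\sum_{j\ge0}\sigma_j\,\cI(X;X+\sigma_jZ)
\le\int_0^\infty\frac{e(s)}{s^3}\sum_{j:\,\sigma_j\le s}\sigma_j\,ds
\le\frac1\beta\int_0^\infty\frac{e(s)}{s^2}\,ds\le7.\qedhere
\]
\end{proof}

We now prove the central estimate \eqref{eq:key}. Write
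\[
\mQ(x):=\nabla^2\psi(x)=\mI+\sum_{j=1}^m\sigma_j^{-1}\big(\mI-\mJ_{\sigma_{j-1}}(x)\big)\succeq\mI.
\]

\begin{lemma}\label{lem:key}
$\E\max_{x\in K}G^\top\mQ(x)^{-1}G\le44^2$.
\end{lemma}
\begin{proof}
By continuity and monotone convergence, it suffices to take the maximum over a finite subset of $K$. Let $X=X(G)$ attain it, with ties broken in a fixed order. Put $V:=\mQ(X)^{-1}G$. We must bound the finite quantity
\[
M:=\E\inp GV=\E\,V^\top\mQ(X)V.
\]
Let $(W_s)_{s\ge0}$ be a standard Brownian motion in $\R^d$, independent of $G$, and set $Y_j:=X+W_{\sigma_j^2}$. For $1\le j\le m$, let $\mPi_j$ be the orthogonal projector onto the span of the eigenvectors of $\mJ_{\sigma_j}(Y_j)$ with eigenvalue greater than $1/2$. Set $\mPi_0:=0$ and $\mPi_{m+1}:=\mI$.

\emph{Step 1: the projectors approximate $V$.}
Put $r_j:=\E\norm{V-\mPi_jV}_2^2$. For $1\le j\le m$ we have $\mI-\mPi_j\preceq2(\mI-\mJ_{\sigma_j}(Y_j))$. Conditioning on $G$ and using \eqref{eq:semigroup} gives
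\[
r_j\le2\,\E\,V^\top\big(\mI-\mJ_{\sigma_{j-1}}(X)\big)V.
\]
Also $r_0=\E\norm V_2^2$ and $r_{m+1}=0$. Hence $\sum_{j=0}^{m+1}r_j/\sigma_j\le2M$. The vectors $V_j:=(\mPi_{j+1}-\mPi_j)V$, $0\le j\le m$, sum to $V$ and satisfy
\begin{equation}\label{eq:step1}
\sum_{j=0}^m\frac{\E\norm{V_j}_2^2}{\sigma_j}\le\sum_{j=0}^m\frac{2(r_j+r_{j+1})}{\sigma_j}\le8M.
\end{equation}

\emph{Step 2: the projectors have low rank.}
Put $k_j:=\E\rank\mPi_j$. Condition on $(X,Y_j)$ and apply \eqref{eq:bessel} with $y=Y_j$, $a=X$ and a fresh Gaussian vector. The two noises have total variance $2\sigma_j^2=\sigma_{j-1}^2$, so for $1\le j\le m$,
\[
k_j\le4\,\E\norm{\mJ_{\sigma_j}(Y_j)}_F^2\le4e(\sigma_{j-1})/\sigma_j^2.
\]
Since $k_0=0$ and $\sigma_{m+1}k_{m+1}\le1$, Lemma~\ref{lem:area} gives
\begin{equation}\label{eq:step2}
\sum_{j=0}^{m+1}\sigma_jk_j\le28\sqrt2+1\le41.
\end{equation}

\emph{Step 3: the projectors carry little information about $G$.}
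For $0\le j\le m$, let $\mF_j$ be the orthogonal projector onto the sum of the ranges of $\mPi_j$ and $\mPi_{j+1}$. It is a function of $(Y_j,Y_{j+1})$. The increment $Y_j-Y_{j+1}$ is independent of $(G,Y_{j+1})$, so $G\to X\to Y_{j+1}\to\mF_j$ is a Markov chain. By data processing, $\cI(G;\mF_j)\le\cI(X;Y_{j+1})$. Lemma~\ref{lem:decouple} now yields
\[
\E\norm{\mF_jG}_2^2\le4\,\cI(X;Y_{j+1})+2(k_j+k_{j+1}).
\]
Using $\sigma_j=\sqrt2\sigma_{j+1}$, Lemma~\ref{lem:area} and \eqref{eq:step2}, we obtain
\begin{equation}\label{eq:step3}
\sum_{j=0}^m\sigma_j\,\E\norm{\mF_jG}_2^2\le28\sqrt2+82(1+\sqrt2)\le240.
\end{equation}

\emph{Step 4: summing over scales.}
The vector $V_j$ lies in the range of $\mF_j$. By the Cauchy--Schwarz inequality, \eqref{eq:step1} and \eqref{eq:step3},
\[
M=\sum_{j=0}^m\E\inp{\mF_jG}{V_j}\le\sqrt{240}\,\sqrt{8M}.
\]
Thus $M\le1920\le44^2$.
\end{proof}

\subsection{From the Potential to a Norm}

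\begin{lemma}\label{lem:hom}
For every symmetric body $K$ there are a symmetric body $K^+\supseteq K$ with $w(K^+)\le45w(K)$ and a norm $\nu$ with $h_K^2/5\le\nu^2\le h_K^2/2$ such that
\[
\nu(\xi+g)^2+\nu(\xi-g)^2\le2\nu(\xi)^2+4H\,h_{K^+}(g)^2\qquad\text{for all }\xi,g.
\]
\end{lemma}
\begin{proof}
By scaling, assume $w(K)=1$. Define $K^+$ through its support function, which is the norm
\[
h_{K^+}(g):=h_K(g)+\max_{x\in K}\big(g^\top\mQ(x)^{-1}g\big)^{1/2}.
\]
Lemma~\ref{lem:key} gives $w(K^+)\le45$. The body $K^+$ contains $K$ and every ellipsoid $\{v:v^\top\mQ(x)v\le1\}$ with $x\in K$. Hence $v^\top\mQ(x)v\ge\norm v_{K^+}^2$ for all $x\in K$ and $v\in\R^d$.

On the convex cone $\{(x,\lambda):\lambda>0,\ x\in\lambda K\}$, put
\[
q(x,\lambda):=\lambda\Big(1+\frac{\psi(x/\lambda)}H\Big),\qquad\Gamma:=\tfrac12(q^2+\lambda^2).
\]
Lemma~\ref{lem:area} gives $\lambda\le q\le2\lambda$. Differentiate twice in a direction $(v,\mu)$, and write $\bar v:=v-\mu x/\lambda$. Then $q''=\bar v^\top\mQ(x/\lambda)\bar v/(H\lambda)$, so
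\[
\Gamma''\ge qq''+\mu^2\ge\frac{\norm{\bar v}_{K^+}^2+\mu^2}H\ge\frac{\norm v_{K^+}^2}{2H}.
\]
The last step uses $\norm{x/\lambda}_{K^+}\le1$.

Let $\Phi(x):=\inf_\lambda\Gamma(x,\lambda)$, with $(x,\lambda)$ in the cone. This function is convex, even and homogeneous of degree two, and $\norm x_K^2\le\Phi(x)\le\frac52\norm x_K^2$. It is therefore half the square of a norm. Its conjugate is $\Phi^*=\frac12\nu^2$, where $\nu$ is the dual norm, and $\nu$ satisfies the stated two-sided bound. Integrating the bound on $\Gamma''$ along segments and taking infima gives
\[
\Phi(x)+\Phi(y)\ge2\Phi\Big(\frac{x+y}2\Big)+\frac{\norm{x-y}_{K^+}^2}{8H}.
\]
Consequently,
\begin{align*}
\inp{\xi+g}x-\Phi(x)+\inp{\xi-g}y-\Phi(y)
&\le2\Phi^*(\xi)+\inp g{x-y}-\frac{\norm{x-y}_{K^+}^2}{8H}\\
&\le2\Phi^*(\xi)+2H\,h_{K^+}(g)^2.
\end{align*}
Taking the supremum over $x$ and $y$ completes the proof.
\end{proof}

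Lemma~\ref{lem:hom} controls the smoothness of one norm by a second, larger norm. We close this gap by iterating it.

\begin{proof}[Proof of Theorem~\ref{thm:norm}, parts (i)--(iii)]
Let $K_0:=K$ and $K_{i+1}:=K_i^+$, and let $\nu_i$ be the norm that Lemma~\ref{lem:hom} assigns to $K_i$. Then $w(K_i)\le45^iw(K)$. Define
\[
\norm\xi_\star^2:=\frac{w(K)^2}d\norm\xi_2^2+5\sum_{i\ge0}90^{-2i}\nu_i(\xi)^2.
\]
The series converges by Fact~\ref{fact:width}, and it defines a norm. Let $\norm\cdot$ be its dual, with unit ball $\cB$. The first term makes $\omega_\star$ strongly convex, so its conjugate $\omega$ is differentiable.

Since $\norm\xi_\star^2\ge5\nu_0(\xi)^2\ge h_K(\xi)^2$, part (i) holds. For part (ii),
\[
w(\cB)=\E\norm G_\star\le w(K)+\sqrt{5/2}\sum_{i\ge0}90^{-i}w(K_i)\le(1+\sqrt{10})\,w(K).
\]
For part (iii), Lemma~\ref{lem:hom} and $h_{K_{i+1}}^2\le5\nu_{i+1}^2$ give
\begin{align*}
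\norm{\xi+g}_\star^2+\norm{\xi-g}_\star^2-2\norm\xi_\star^2
&\le\frac{2w(K)^2}d\norm g_2^2+100H\sum_{i\ge0}90^{-2i}\nu_{i+1}(g)^2\\
&\le20\cdot90^2H\norm g_\star^2.
\end{align*}
Thus \eqref{eq:S} holds with $S=81000H\le C\log d$. Sharpness is proved at the end of the next section.
\end{proof}

\section{Convergence Guarantees and Sharpness}

Consider any norm satisfying \eqref{eq:S}, and fix $x_0,x\in\R^d$. Put
\[
D(\xi):=\norm\xi_\star^2-2\inp\xi{x-x_0}+\norm{x-x_0}^2\ge\big(\norm\xi_\star-\norm{x-x_0}\big)^2\ge0.
\]
By Fact~\ref{fact:smooth},
\begin{equation}\label{eq:descent}
D(\xi+g)\le D(\xi)+2\inp g{x_0+\nabla\omega_\star(\xi)-x}+S\norm g_\star^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:method}]
Choose $\mT$ for $K-K$ as in Fact~\ref{fact:volume}(ii). Apply Theorem~\ref{thm:norm} to $\mT(K-K)$, obtaining a ball $\cB'$, and use the norm with unit ball $\cB:=\mT^{-1}\cB'$. Differentiability and \eqref{eq:S} are preserved by linear changes of coordinates.

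(i) We have $x_\star-x_0\in K-K\subseteq\cB$. By Fact~\ref{fact:volume},
\[
v(\cB)=v(\cB')\le w(\cB')\le5w(\mT(K-K))\le Cv(K)\log d.
\]
The budget \eqref{eq:budget} says that $t\,v(\cB)=v(K)/\rho$. Hence $t\ge c/(\rho\log d)$.

(ii) Suppose that $y_k$ is not a global minimizer, and let $x$ be any point with $f(x)<f(y_k)$. By convexity, $f<f(y_k)$ on the segment $(y_k,x]$, so this segment lies outside $\cB(x_k,t)$. It follows that $\norm{y_k-x_k}=t$ and that $u:=\nabla\omega(y_k-x_k)$ satisfies $\inp u{x-y_k}\ge0$.

Since $\omega$ is half a squared norm, $\norm u_\star=t$ and $\inp u{y_k-x_k}=t^2$. By continuity of $f$, we may take for $x$ any point near $x_\star$. As $u\ne0$, this gives $\inp u{x_\star-y_k}>0$, and hence $\inp u{x_\star-x_k}>t^2$. Applying \eqref{eq:descent} with $x=x_\star$ and $g=u/S$ yields
\[
D_{k+1}<D_k-\frac{2t^2}S+\frac{t^2}S.
\]

(iii) If none of $y_0,\dots,y_{N-1}$ is a global minimizer, then $0\le D_N<1-Nt^2/S$. Thus $N<S/t^2$. The bound on $\cN(K,B)$ follows from (i).
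\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The following argument applies to any norm that satisfies \eqref{eq:S} and has unit ball $\cB\supseteq K$. Sum \eqref{eq:descent} with $x_0=0$ and $g=-\gamma g_k$. For every $x\in K$,
\[
2\gamma\sum_{k<N}\inp{g_k}{x_k-x}\le1+S\gamma^2\sum_{k<N}\norm{g_k}_\star^2.
\]
By Fact~\ref{fact:width}, $\E\norm{g_k}_\star^2\le3w(\cB)^2$. With the stated $\gamma$, the expected maximum in the corollary is therefore at most $w(\cB)\sqrt{3SN}$. For martingale differences, $\E\inp{g_k}{x_k}=0$, so symmetry of $K$ gives
\begin{equation}\label{eq:mart}
\E h_K\Big(\sum_{k<N}g_k\Big)\le w(\cB)\sqrt{3SN}.
\end{equation}
It remains to insert the bounds of Theorem~\ref{thm:norm}.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{thm:norm}]
Let $K$ be the $\ell_1$ ball. Obtain each $g_k$ from the same vector $G$ by multiplying its coordinates by fresh independent random signs. These are martingale differences with standard Gaussian marginals. Divide \eqref{eq:mart} by $\sqrt N$ and let $N\to\infty$. The central limit theorem and Fatou's lemma give
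\[
\E\max_i|G_iZ_i|\le w(\cB)\sqrt{3S},
\]
where $Z$ is independent of $G$. The $d$ events $\min\{G_i^2,Z_i^2\}\ge\frac12\log d$ are independent, and each has probability at least $c/d$. So the left side is at least $c\log d$. Since $w(\cB)\le5w(K)\le5\sqrt{2\log(2d)}$, we conclude that $S\ge c\log d$.
\end{proof}

\section{Lower Bounds Under Fixed Volume Constraints}

We use the following game. In round $k$, the method names a center $x_k$, and an adversary replies with an affine function $\ell_k$ that is positive on $x_k+B$. The adversary \emph{survives} $N$ rounds if some point of $K$ satisfies $\ell_k\le0$ for all $k=1,\dots,N$.

\begin{lemma}\label{lem:resist}
If the adversary can always survive $N$ rounds, then $\cN(K,B)\ge N+1$. This holds even if each call reveals $f$ on the whole queried ball.
\end{lemma}
\begin{proof}
Answer call $k$ according to $f_k:=\max\{0,a_1\ell_1,\dots,a_k\ell_k\}$. Choose $a_k>0$ so small that $a_k\ell_k<a_i\ell_i$ on $x_i+B$ for every $i<k$, which is possible by compactness. Then $f_N=f_k$ on $x_k+B$, so all answers are valid for the convex function $f_N$. This function is positive on all $N$ queried balls and attains its minimum $0$ in $K$.
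\end{proof}

\begin{lemma}[Bisection]\label{lem:bisect}
Let $s$ be a linear function with $|s|\le1$ on $B$, and let $J$ be a closed interval of length $L$. The adversary can give $\lfloor\log_2(1+L/4)\rfloor$ replies that are all nonpositive on $\{s=a\}$, for some $a\in J$.
\end{lemma}
\begin{proof}
Suppose that $L\ge4$ and that $s(x_k)$ is at most the midpoint of $J$; the other case is symmetric. Reply with $\ell_k:=s(x_k)+2-s$, which is at least $1$ on $x_k+B$. It is nonpositive when $s$ lies in the top subinterval of $J$ of length $L/2-2$. Passing to this subinterval halves $1+L/4$, and we repeat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we describe an adversary and apply Lemma~\ref{lem:resist}. We also use the trivial bound $\cN(K,B)\ge1$.

(i) We may assume $\rho\ge16/c_1$. Then $p:=(16/c_1)^2d/\rho^2$ lies in $[1,d]$. Let $A$ be the subset of $K$ on which all replies so far are nonpositive, and suppose that $\vol(A)\ge2^{-d}\vol(K)$. Fact~\ref{fact:centroid} gives $\vol(Z_p(A))\ge\vol(8B)$. Hence there is $u$ with $h_B(u)=1$ and $h_{Z_p(A)}(u)\ge8$.

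Let $U$ be uniform on $A$, and put $Y:=\inp u{U-x_k}$. Then $\norm Y_{L_p}\ge\frac12\norm{Y-\E Y}_{L_p}\ge4$. The Paley--Zygmund inequality for $|Y|^p$ and Fact~\ref{fact:centroid} give $\Prob(|Y|\ge2)\ge\frac14C_1^{-2p}$. After replacing $u$ by $-u$ if necessary, $\Prob(Y\ge2)\ge2^{-C_2p}$ for an absolute constant $C_2$.

Reply with $\ell_k(x):=2-\inp u{x-x_k}$. This function is positive on $x_k+B$, and the reply retains at least a fraction $2^{-C_2p}$ of the volume of $A$. The adversary thus survives $\lfloor d/(C_2p)\rfloor$ rounds, and $\cN(K,B)\ge d/(C_2p)=c\rho^2$.

(ii) Write $B=\{x:\norm{\mT x}_2\le1\}$, where $\mT$ is lower triangular with positive diagonal entries $r_1,\dots,r_d$. The Euclidean unit ball has volume at least $(2/\sqrt d)^d$, and $\vol(K)=2^d/d!$. Hence \eqref{eq:budget} gives
\[
(r_1\cdots r_d)^{1/d}\ge\Lambda:=\rho\sqrt d/e.
\]
Let $n:=\lfloor\Lambda/8\rfloor\le d$. We show that the adversary survives $n$ rounds, which gives $\cN(K,B)\ge\Lambda/8\ge\rho\sqrt d/22$. We may assume $n\ge1$. Let $I$ index the $n$ largest $r_i$.

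The adversary fixes the coordinates of a point $a$ in increasing order. It sets $a_i=0$ for $i\notin I$. For $i\in I$, the value $(\mT a)_i$ ranges over an interval of length $2r_i/n$ as $a_i$ ranges over $[-1/n,1/n]$. The adversary applies Lemma~\ref{lem:bisect} to $s(x)=(\mT x)_i$ and this interval, and then fixes $a_i$ accordingly. Later coordinates do not affect $(\mT a)_i$. The final point lies in $K$ and satisfies all replies. The number of rounds is
\[
\sum_{i\in I}\Big\lfloor\log_2\Big(1+\frac{r_i}{2n}\Big)\Big\rfloor
\ge\sum_{i\in I}\log_2\frac{r_i}{4n}\ge n\log_2\frac\Lambda{4n}\ge n.
\]

(iii) In round $k\le d$, choose $\varepsilon_k\in\{-1,1\}$ with $\varepsilon_k[x_k]_k\le0$, where $[x]_k$ is the $k$th coordinate of $x$. Reply with $\ell_k(x):=1-\varepsilon_k[x]_k$, which is at least $1-1/\rho>0$ on $x_k+B$. All replies vanish at $(\varepsilon_1,\dots,\varepsilon_d)\in K$.

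(iv) Suppose first that some $u\in B^\circ$ has $\norm u_\infty\ge d$. Then $\inp u\cdot$ maps $K$ onto an interval of length at least $2d$, and Lemma~\ref{lem:bisect} gives $\lfloor\log_2(1+d/2)\rfloor$ rounds.

Otherwise, $B^\circ\subseteq[-d,d]^d$. By Fact~\ref{fact:volume}(iii), $\vol(B^\circ)\ge16^d$ if $\rho_0$ is large enough. Let $n$ be the largest size of a coordinate set $I$ for which the projection of $B^\circ$ onto $\R^I$ contains a translate of $[0,4]^I$. We claim that $n\ge d/\log_2(2d)$.

For a compact convex set $A$ and a coordinate $i$, let $A'$ be the projection deleting that coordinate, and let $A'':=\{y:y+[0,4]e_i\subseteq A\}$. Integrating along lines parallel to $e_i$ gives
\[
\vol(A)\le4\vol(A')+\vol(A''),
\]
where $\vol(A')$ is taken in one dimension less and a point has zero-dimensional volume $1$. Apply this to $B^\circ$ for each coordinate in turn. We obtain $2^d$ terms, indexed by the set $I$ of coordinates that were not deleted. Each term is $4^{d-|I|}$ times the volume of a subset of $[-d,d]^I$. That subset is empty unless the projection of $B^\circ$ onto $\R^I$ contains a translate of $[0,4]^I$. Hence $16^d\le8^d(2d)^n$, which proves the claim.

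Fix such a set $I$ of size $n$. By symmetry and convexity, the projection of $B^\circ$ onto $\R^I$ contains $[-2,2]^I$. The adversary maintains a set of candidate vertices $e_i$, $i\in I$, starting with $2^{\lfloor\log_2n\rfloor}$ of them. In each round, it splits them into two halves and takes $u\in B^\circ$ with $u_i=2$ on one half and $u_i=-2$ on the other. After a possible change of sign, $\inp u{x_k}\le0$. The reply $\ell_k:=2-\inp u\cdot$ is positive on $x_k+B$ and vanishes on half of the candidates, which the adversary keeps. It survives $\lfloor\log_2n\rfloor$ rounds. In both cases, $\cN(K,B)\ge c\log d$.
\end{proof}

\end{document}
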